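# MANY-COMPONENT AVERAGE COST REGENERATIVE STOPPING PROBLEMS WITH SUBMODULAR REPLACEMENT COSTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ fully observed components deteriorates as an independent, stochastically monotone, upper triangular Markov chain on $k$ ordered states, with an operating cost that increases with the state. Any set of components can be replaced instantly, at a cost which is a monotone submodular function of the set. A randomized polynomial time algorithm is given which finds a policy whose average cost is within a factor $O(\kappa\log^2 2\kappa)$ of the optimum, where $\kappa=\min(k,\log 2N)$. Under this policy each component consults only its own state and the calendar. When the replacement cost is the total cost of the setups required, and no component requires more than $D$ setups, $\kappa$ may be replaced by $D$. For large fixed $D$ it is NP-hard to estimate the optimal cost within a factor $(D-2)/60$, so the dependence on $D$ is best possible up to logarithms.

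## I. Introduction

The replacement of a single deteriorating machine is computationally well understood. Brender [2] and Breiman [1] reduced it to an ordinary stopping problem with a parameter $\lambda$ representing the average cost per period. Miller [15] turned this reduction into an algorithm and applied it to the deterioration model of Rosenfield [18]. The reduction depends on the whole system returning to its initial state at every stop. In most equipment only some components are renewed at a stop, and they share the cost of opening the equipment. The state space is then exponential in the number of components.

This many-component problem has a large literature, surveyed by Nicolai and Dekker [16]. Özekici [17] studied the structure of optimal policies. Recent computational work, such as that of Zhu and Xiang [20] and Koutas and Straub [12], relies on stochastic programming and on heuristic classes of policies.

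Worst case guarantees for general shared costs are known when the future is deterministic. Roundy [19] showed that replenishment intervals which are powers of two are nearly optimal, and Federgruen and Zheng [7] extended this to every monotone submodular setup cost. Levi, Magnanti, Muckstadt, Segev and Zarybnisky [13] obtained constant factors for maintenance with submodular costs and known life limits. The closest stochastic result known to us is that of Mari, Pawłowski, Ren and Sankowski [14], who give a constant factor for serving Poisson requests on a tree. In their model the requests are exogenous. In maintenance the policy itself determines how often urgent repairs are needed, and it may use the condition of every component in deciding about any one. We know of no earlier guarantee for stochastic deterioration with a general submodular cost.

We give such a guarantee for fully observed components whose deterioration satisfies the conditions used by Miller and Rosenfield. The comparison is with all policies. The factor is $O(\log N\,(\log\log N)^2)$, whatever the number of states and the numerical data. It is a constant if the number of states is bounded, or if each component requires a bounded number of setups. We also show that, unlike the deterministic problem, the general problem cannot be approximated within any constant factor unless P = NP.

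Section II formulates the problem. Section III replaces the submodular cost by a fixed fee and a price for each component, and relates these prices to what an optimal policy must spend. Section IV constructs a stopping rule for one component from quantiles of its deterioration. Section V combines these results in an algorithm which, like Miller's, works through a sequence of trial values $\lambda$. The last section proves the hardness result.

Several devices are borrowed. Powers of two come from [7, 19], and pricing against a random sample of the demand is in the spirit of Gupta, Pál, Ravi and Sinha [9]. Threshold rounding for submodular covering is due to Iwata and Nagano [11]. The use of a failed rounding to produce a cutting plane follows Carr, Fleischer, Leung and Phillips [3].

## II. Joint Regenerative Stopping Problems

The components are $i=1,\dots,N$. Each has at most $k$ states $0,1,\dots$ and is new in state $0$. In period $t$ we observe all the states and choose a set $S_t$ to replace, paying $f(S_t)$. The replaced components return to state $0$ at once. Let $Z_{it}$ be the state of component $i$ after the decision. We then pay $\sum_i c_i(Z_{it})$, and the components move independently according to their transition matrices $P_i$.

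**Assumption 1.** $P_i(x,y)=0$ for $y<x$, and $\sum_{y\ge z}P_i(x,y)$ is nondecreasing in $x$ for every $z$.

**Assumption 2.** $c_i$ is nonnegative and nondecreasing.

**Assumption 3.** $f(\emptyset)=0$, $f$ is nondecreasing, and the marginal cost $f(i\mid S)=f(S\cup\{i\})-f(S)$ is nonincreasing in $S$.

The data are rational. The function $f$ is available through an oracle whose values have bounded binary length, and this length is counted in the input size. Let $X_\pi$ be the upper limit of the expected average cost of a policy $\pi$ when all components start new, and let $X^*=\inf_\pi X_\pi$.

Let $d\ge1$ be a known number, possibly infinite, with the following property. Any sequence of positive marginal costs of one component, each less than half the one before, has at most $d$ terms.

**Example 1.** Each component requires certain setups, and $f(S)$ is the total cost of the setups required by at least one member of $S$. If no component requires more than $D$ setups, we may take $d=D$. Indeed, let the setups of a component cost $K_1\le\dots\le K_D$, with partial sums $\sigma_j$. A marginal cost is a sum of some of the $K_j$. If it lies in $(\sigma_{j-1},\sigma_j]$, it is at least $\max(K_j,\sigma_{j-1})\ge\sigma_j/2$. Each of these $D$ intervals therefore holds at most one term of the sequence.

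The classical cost, a common setup plus a charge for each component, has $D=2$. For equipment built from nested modules, $D$ is the number of levels.

A *periodic control limit rule* for a component consists of powers of two $1=v_0<v_1<\dots<v_n$ and states $\theta_1\ge\dots\ge\theta_n$. The component is replaced in period $t$ if $v_n$ divides $t$. It is also replaced if, for some $j$, $v_{j-1}$ divides $t$ and its state exceeds $\theta_j$. We call the latter a replacement of type $j$. The case $n=0$ means replacement in every period.

We generate the transitions of component $i$ by the inverse distribution function method from a sequence $\xi_i=(\xi_{it})$, all the $\xi_{it}$ being independent and uniform. By Assumption 1, a path which is not replaced is nondecreasing, and two such paths driven by $\xi_i$ preserve their order.

A finite Markov decision problem has a stationary optimal policy (Derman [5]), and one of its recurrent classes has average cost at most $X^*$. We run the policy in that class, in equilibrium, over all integers $t$, and call the result the *optimal process*. For this process put $C_i^*=E\,c_i(Z_{i0})$, so that

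$$E f(S_0)+\sum_i C_i^*\le X^*. \tag{1}$$

For an integer $w\ge1$ and $0<p\le1$, define

$$x_i^*(w,p)=\sup_{G}\ P(i\in S_0\cup\dots\cup S_{w-1}\mid G).$$

The supremum is over the events $G$ which are determined by $\xi_i$ and satisfy $P(G)\ge p$. These events may depend on the future of $\xi_i$. Since the law of $\xi_i$ has no atoms, the supremum is attained with $P(G)=p$, on a set where the conditional probability of replacement given $\xi_i$ is largest. The numbers $x_i^*$ and $C_i^*$ are all that we will use about the optimal policy.

Logarithms are to base two. We fix

$$\kappa=\min\{k,\ d,\ 16+\lceil\log N\rceil\},\qquad \delta=\frac1{6\kappa},\qquad h=2+\lceil\log(1/\delta)\rceil,$$

$$\gamma=\frac1{18h},\qquad A=\frac{6h}{\gamma\delta}=648\,\kappa h^2 .$$

Given a trial value $\lambda>0$, let $W$ be the least power of two which is at least $4$ and at least $N\max_i f(\{i\})/\lambda$. From now on $w$ ranges over $1,2,4,\dots,4W$ and $p$ ranges over $1,\frac12,\dots,1/W$.

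## III. Prices for Stopping

Order the pairs $e=(w,i)$ first by $w$ and then by $i$. A *rate table* assigns a number $r_e\ge0$ to each pair. If $r_e>0$, we require that $p_e=wr_e$ be one of the allowed values of $p$. We also require that the positive rates of any one component be distinct. One may think of $r_e$ as the rate at which component $i$ needs attention within $w$ periods.

For a vector $y\ge0$, let $R(y)$ be the random set which contains each $i$ independently with probability $1-\exp(-y_i)$. The union of independent copies of $R(y)$ and $R(y')$ has the law of $R(y+y')$. Write $\mathbf 1_e$ for the unit vector of the component of $e$, and for $e=(w,i)$ put

$$y_e=2\gamma w\sum_{e'<e}r_{e'}\mathbf 1_{e'},\qquad M_e=f(i\mid R(y_e)).$$

*Prices* for the table are numbers $q_e=q_i(w)$ which are marginal costs of $i$, are nonincreasing in $w$, and satisfy

$$P(M_e\ge q_e)\ge\tfrac13,\qquad P(M_e\le q_e)\ge\tfrac13 . \tag{2}$$

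The median of an odd number of samples of $M_e$ satisfies (2), except with a probability exponentially small in that number. Taking running minima in $w$ preserves (2), because $M_{(w,i)}$ is stochastically nonincreasing in $w$. Thus prices can be found by sampling. Let

$$Q=\sum_e r_eq_e .$$

**Lemma 1.** (a) There are fees $a_w\ge0$ with $\sum_w a_w/w\le36Q$ such that, for all $w$ and all sets $S$,

$$f(S)\le a_w+18\sum_{i\in S}q_i(w).$$

(b) If $q_i(w)\le f(\{i\})/2$, then $f(\{i\})\le12wQ$.

**Proof.** Let $\Phi(y)=Ef(R(y))$. By Assumption 3, $\Phi$ is nondecreasing, and $\Phi(y+u)-\Phi(y)$ is nonincreasing in $y$ for $u\ge0$. Assumption 3 also gives, for any three sets,

$$f(U)\le f(U\cup B)+f(U\cup B')-f(U\cup B\cup B'). \tag{3}$$

Let $u_w=2\gamma w\sum_i r_{(w,i)}\mathbf 1_{(w,i)}$, and define $z_w=2z_{w/2}+u_w$ with $z_{1/2}=0$. Put

$$\Delta_w=\Phi(z_w)-\Phi(2z_{w/2}),\qquad I_w=2\Phi(z_w)-\Phi(2z_w)\ge0,$$

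$$\Sigma=\sum_w\frac{\Delta_w}{w},\qquad \Psi=\sum_w\frac{\Phi(u_w)}{w}.$$

For every $\bar w$, telescoping gives

$$\frac{\Phi(z_{\bar w})}{\bar w}+\sum_{w<\bar w}\frac{I_w}{2w}=\sum_{w\le\bar w}\frac{\Delta_w}{w}\le\Sigma .$$

Since $I_{\bar w}\le2\Phi(z_{\bar w})$, it follows that

$$\Phi(z_w)\le w\Sigma,\qquad \sum_w I_w/w\le2\Sigma. \tag{4}$$

Apply (3) to independent sets, with $U$ distributed as $R(u_w)$ and $B,B'$ as $R(2z_{w/2})$. This gives

$$\Phi(u_w)\le2\Phi(z_w)-\Phi(2z_w-u_w)\le I_w+\Delta_w .$$

Also $\Delta_w\le\Phi(u_w)$. Hence $\Sigma\le\Psi\le3\Sigma$, and this holds for arbitrary nonnegative rates.

We next bound $\Sigma$ by the prices. Adding the rates one pair at a time gives

$$\Sigma=\sum_e b_e\,EM_e,\qquad b_e=\frac{1-\exp(-2\gamma wr_e)}{w}\le2\gamma r_e .$$

Let primes denote the quantities obtained when every rate is multiplied by $12$. Then $b_e'\le12b_e$. Moreover $M_e'$ is stochastically at most the minimum of twelve independent copies of $M_e$, so (2) gives $EM_e'\le q_e+(2/3)^{11}EM_e$. Therefore

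$$\Sigma\le\Psi\le\Psi'\le3\Sigma'\le72\gamma Q+36(2/3)^{11}\Sigma .$$

The last coefficient is less than $\frac12$. Since $h\ge5$, we obtain $\Sigma\le144\gamma Q\le2Q$.

To prove (a), let $B$ and $B'$ be independent copies of $R(z_w)$. Let $U$ consist of those $i\in S$ for which both $f(i\mid B)$ and $f(i\mid B')$ are at most $q_i(w)$. Because $z_w\ge y_{(w,i)}$, each $i\in S$ belongs to $U$ with probability at least $1/9$. Since

$$f(U)\ge\sum_{i\in U}f(i\mid\{j\in S:j<i\}),$$

we have $Ef(U)\ge f(S)/9$. On the other hand (3) gives

$$f(U)\le f(B)+f(B')-f(B\cup B')+2\sum_{i\in S}q_i(w).$$

Taking expectations proves (a) with $a_w=9I_w$, the bound on the fees following from (4).

For (b), note that $f(B)\ge f(\{i\})-f(i\mid B)\ge f(\{i\})/2$ with probability at least $1/3$. Thus $f(\{i\})/6\le\Phi(z_w)\le2wQ$. Q.E.D.

The next lemma shows that the optimal process cannot avoid these prices. The difficulty is that it may attend to a component only when other components make this cheap, so that the marginal cost it pays is not a fair sample. We remove most of this bias by retaining a random fraction $\gamma$ of the components.

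**Lemma 2.** For every rate table and every choice of prices for it,

$$\sum_{e=(w,i):\ r_e>0} r_eq_e\,\big(x_i^*(w,p_e)-\delta\big)\le\delta A\,X^* .$$

**Proof.** Write $x_e^*=x_i^*(w,p_e)$, and consider only the pairs with $r_e>0$ and $x_e^*\ge\delta$. For each of them choose an event of probability $p_e$ which attains $x_e^*$. Divide time into the intervals $I=[mw,(m+1)w)$, and let $G_{e,I}$ be the translate of the chosen event to $I$. Let $H_{e,I}$ be the event that $G_{e,I}$ occurs and $i$ is replaced during $I$. By stationarity, $P(H_{e,I})=wr_ex_e^*$.

Let $Y_{e,I}$ be the set of components $j\ne i$ such that $G_{e',I'}$ occurs for some pair $e'<e$ of component $j$ and some interval $I'\subset I$ of that pair. Different components belong to $Y_{e,I}$ independently, and $Y_{e,I}$ is independent of $G_{e,I}$. Let $T$ contain each component with probability $\gamma$, independently of everything else.

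By the union bound, $j$ belongs to $Y_{e,I}\cap T$ with probability at most

$$\gamma\min\{1,\ (y_e)_j/2\gamma\}\le1-\exp(-(y_e)_j).$$

Hence (2) gives

$$P\big(f(i\mid Y_{e,I}\cap T)\ge q_e\big)\ge\tfrac13 . \tag{5}$$

Let $\mu$ be the law of the indicator vector of $Y_{e,I}$, and let $\nu$ be its law given $H_{e,I}$. Since $H_{e,I}\subset G_{e,I}$, we have $\nu\le\mu/x_e^*\le\mu/\delta$. The relative entropy $D(\nu\|\mu)$ is therefore at most $\ln(1/\delta)\le h$.

We now use a form of Shearer's inequality. Because $\mu$ is a product measure, the chain rule writes $D(\nu\|\mu)=\sum_jD_j$, where $D_j$ is the mean relative entropy of coordinate $j$ given all the earlier coordinates. By convexity, conditioning on fewer coordinates does not increase this term. Thus the marginals on $T$ have relative entropy at most $\sum_{j\in T}D_j$, and its expectation over $T$ is at most $\gamma h=1/18$.

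By Pinsker's inequality [4], conditioning on $H_{e,I}$ changes the probability in (5) by at most $\sqrt{1/36}=1/6$.

Say that $e$ is *credited* in $I$ if $H_{e,I}$ occurs, $i\in T$, and $f(i\mid Y_{e,I}\cap T)\ge q_e$. The event $i\in T$ is independent of the other two, so a credit has probability at least $\gamma wr_ex_e^*/6$. Assign the credit to the first period of $I$ in which $i$ is replaced. The mean number of credits of $e$ per period is then at least $\gamma r_ex_e^*/6$.

Fix a period $t$. For each component credited at $t$, select its credited pair of greatest price, and order these components by their selected pairs. If $i$ has selected $e$, and $I$ is the interval of $e$ containing $t$, then all the earlier components lie in $Y_{e,I}\cap T$, because the intervals are nested. All of these components belong to $S_t$. By submodularity,

$$f(S_t)\ge\sum_i(\text{greatest price of a pair of $i$ credited at }t). \tag{6}$$

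It remains to allow for one replacement being credited to several pairs. Take any collection of pairs of one component, and let $m=\max r_ex_e^*$ over the collection. Their rates are distinct powers of two and do not exceed $m/\delta$. At most $h-2$ of the rates exceed $m$, and the others sum to at most $2m$. Hence $\sum r_ex_e^*\le hm$.

Apply this to the pairs of $i$ with $q_e>u$. The mean fraction of periods in which at least one of them is credited is at least

$$\frac{\gamma}{6h}\sum_{q_e>u}r_ex_e^* .$$

Integrate over $u\ge0$, sum over $i$, and use (6) and (1). We obtain $\sum r_eq_ex_e^*\le(6h/\gamma)X^*=\delta AX^*$. The pairs which were left out contribute nonpositive terms to the sum in the lemma. Q.E.D.

## IV. The Rule for One Component

Let $x_i(w,p)$ be arbitrary real numbers, which we regard as a guess at $x_i^*(w,p)$. Define

$$\rho_i(w)=\max\{p/w':\ w'\le w,\ x_i(w',p)\ge3\delta\},$$

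with the value $0$ if the set is empty and with $\rho_i(1/2)=0$. Put $r_{(w,i)}=\rho_i(w)$ if $\rho_i(w)>\rho_i(w/2)$, and $r_{(w,i)}=0$ otherwise. This is a rate table, and

$$x_i(w,p_e)\ge3\delta\quad\text{whenever } r_e>0. \tag{7}$$

Choose prices for it. We now fix a component and omit the subscript $i$ where possible. Let $Q_i$ be its contribution to $Q$.

*The intervals.* Let $B$ be the least power of two $v$ such that

$$v\rho(4v)\ge\tfrac1{32}\qquad\text{or}\qquad q(4v)/v\le\lambda/N .$$

The second condition holds at $v=W$, so $B\le W$. Put $v_0=1$. While $v_{j-1}<B$, let $v_j$ be the least power of two $v>v_{j-1}$ such that $v=B$ or $q(4v)<q(4v_{j-1})/2$. This ends with $v_n=B$. By construction,

$$q(4v_{j-1})\le2q(2v_j)\quad(1\le j\le n),\qquad q(4v_j)<\tfrac12q(4v_{j-1})\quad(1\le j<n). \tag{8}$$

Let

$$p_j=\max\{4v_j\rho(2v_j),\ 1/W\}.$$

Since $v_j/2<B$, we have $p_j\le1/4$, and $p_j$ is an allowed value of $p$. Since $p_j/2v_j>\rho(2v_j)$, we also have

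$$x(2v_j,p_j)<3\delta. \tag{9}$$

*The control limits.* Let $\theta_{n+1}=0$, and let $\mu_{n+1}$ be the unit mass at $0$. For $j=n,n-1,\dots,1$, put $\nu_j=\mu_{j+1}P^{v_j}$ and choose $\theta_j\ge\theta_{j+1}$ so that

$$\nu_j\{y>\theta_j\}\le2p_j,\qquad\text{and}\qquad\nu_j\{y\ge\theta_j\}\ge p_j\ \text{ if }\theta_j>\theta_{j+1}. \tag{10}$$

Let $\mu_j$ be the law of $\min(Y,\theta_j)$ when $Y$ has law $\nu_j$. The least state $\theta\ge\theta_{j+1}$ with $\nu_j\{y>\theta\}\le3p_j/2$ satisfies (10), even if the tails are computed with error $p_j/2$. Repeated squaring with polynomially many digits therefore suffices.

The $v_j$ and $\theta_j$ define a periodic control limit rule. Let $U_i$ be the mean of $c_i$ under $\mu_1$. Let $J_i$ consist of the largest index $j\le n$ for each distinct value among $\theta_1,\dots,\theta_n$.

**Lemma 3.** If every component follows its rule, the average cost is at most $\sum_iU_i+1872Q+90\lambda$.

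**Proof.** We claim that at every multiple of $v_{j-1}$ the state after the decision is stochastically at most $\mu_j$. This holds for $j=n+1$. Suppose it holds for $j+1$. Let $t$ be a multiple of $v_{j-1}$, and let $s\le t$ be the latest multiple of $v_j$. The state at $t$ is at most the state which would be reached from $Z_s$ in $v_j$ steps without replacement. It is also at most $\theta_j$. The claim follows, and the case $j=1$ bounds the operating cost by $U_i$.

The same comparison and (10) show that a replacement of type $j$ occurs in $(s,s+v_j]$ with probability at most $2p_j\le\frac12$. After such a replacement the component is new, so the conditional probability of another in the interval is again at most $2p_j$. The number of these replacements per period is therefore at most $4p_j/v_j$.

Assign each replacement to one reason for making it. Label it $v_{j-1}$ if it is of type $j$, and $B$ if it is the periodic replacement. Replacements labelled $v$ occur only at multiples of $v$. Since $f$ is subadditive, we may pay separately for each label in each period, using Lemma 1(a) with $w=4v$. The fees come to at most $\sum_va_{4v}/v\le144Q$ per period. The remaining charge to component $i$ is at most $18$ times

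$$\frac{q(4B)}{B}+\sum_{j=1}^n\Big(16\rho(2v_j)+\frac4{Wv_j}\Big)q(4v_{j-1}). \tag{11}$$

The first term is at most $\lambda/N+32\rho(4B)q(4B)\le\lambda/N+32Q_i$. The terms containing $W$ sum to at most $4\lambda/N$. By (8), for each pair $e=(w,i)$,

$$\sum_{j:\ 2v_j\ge w}q(4v_{j-1})\le4q_e .$$

Since $\rho(2v_j)\le\sum_{w\le2v_j}r_{(w,i)}$, the other terms sum to at most $64Q_i$. Thus (11) is at most $96Q_i+5\lambda/N$, and we add over $i$. Q.E.D.

The optimal process must either incur an operating cost comparable to $U_i$ or replace the component at least part of the time on certain events. The following inequality makes this precise.

**Lemma 4.** $\displaystyle C_i^*\ge U_i\Big(1-\sum_{j\in J_i}x_i^*(2v_j,p_j)\Big).$

**Proof.** Let $L_0=0$ and $L_j=v_1+\dots+v_j$, so that $L_j<2v_j$. Start an auxiliary path $Y$ in state $0$ at time $-L_n$ and drive it by $\xi_i$. For $j=n,\dots,1$, lower it at time $-L_{j-1}$ to the minimum of its value and $\theta_j$. Its law at that time is then $\mu_j$, and so $Ec(Y_0)=U_i$.

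If the optimal process does not replace $i$ during $(-L_n,0]$, then $Z_{i0}\ge Y_0$. For $j\in J_i$, let $l$ be the least index with $\theta_l=\theta_j$, and let $H_j$ be the event that $i$ is replaced during $(-L_j,-L_{l-1}]$. These intervals partition $(-L_n,0]$, and hence

$$C_i^*\ge U_i-\sum_{j\in J_i}E[c(Y_0);H_j].$$

Let $Y'=Y_{-L_{l-1}}$ and $g(y)=E[c(Y_0)\mid Y'=y]$. The function $g$ is nonnegative and nondecreasing. The transitions after time $-L_{l-1}$ are independent of $H_j$ and $Y'$, so

$$E[c(Y_0);H_j]=E[g(Y');H_j]=\int_0^\infty P(g(Y')>u,\ H_j)\,du .$$

The greatest possible value of $Y'$ is $\theta_j$, and it is taken with probability at least $p_j$. This is trivial if $\theta_j=0$. Otherwise it follows from (10) and the fact that a path at $\theta_j$ cannot fall below $\theta_j$.

Each event $\{g(Y')>u\}$ is determined by $\xi_i$, and is thus either empty or of probability at least $p_j$. The interval defining $H_j$ has fewer than $2v_j$ periods. The integrand is therefore at most $x_i^*(2v_j,p_j)P(g(Y')>u)$, and the integral is at most $x_i^*(2v_j,p_j)U_i$. Q.E.D.

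**Lemma 5.** If $Q\le A\lambda$, then $|J_i|\le\kappa$.

**Proof.** Clearly $|J_i|\le\min(k,n)$. For $j<n$ we have $v_j<B$, and so $q(4v_j)/v_j>\lambda/N$. These $n$ prices are positive marginal costs, and (8) gives $n\le d$.

If $n\ge2$, then $q(4v_1)<f(\{i\})/2$, and Lemma 1(b) gives $q(4v_1)/v_1\le24A\lambda$. By (8), the ratio $q(4v_j)/v_j$ falls by a factor of at least $4$ at each step up to $j=n-1$. Hence $4^{n-2}<24AN$.

When $\kappa=16+\lceil\log N\rceil$, we have $24AN\le15552\,\kappa h^2\,2^{\kappa-16}\le4^{\kappa-1}$. The last inequality holds at $\kappa=16$, and its left side grows by a factor less than $4$ whenever $\kappa$ increases by one. Thus $n\le\kappa$ in this case also. Q.E.D.

## V. The Joint Stopping Algorithm

Suppose that every component either cannot reach a state of positive cost, or has $f(\{i\})=c_i(0)=0$. Then $X^*=0$, attained by never replacing the first kind and always replacing the second. We exclude this case.

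Some component then has $c_i(0)>0$, or has $f(\{i\})>0$ and can reach a state of positive cost within $k-1$ steps. In every $k$ periods it contributes a positive expected cost, whether or not it is replaced. It follows that $\log(1/X^*)$ is bounded above by a polynomial in the input size.

For a given $\lambda$ we search over vectors $(x,C)$ by the ellipsoid method [8]. If $\lambda\ge X^*$, the *target* is the box

$$x_i^*(w,p)\le x_i(w,p)\le x_i^*(w,p)+\delta,\qquad C_i^*\le C_i\le C_i^*+\lambda/N .$$

The target is unknown. However, it lies in the known box $0\le x\le2$, $0\le C\le2\lambda$, and it occupies a fraction of that box whose logarithm is polynomially bounded. The ellipsoid method can therefore make only a known polynomial number of cuts which retain the target.

**The Algorithm.**

*Step 0.* Set $\lambda=f(\{1,\dots,N\})+\sum_ic_i(0)$, which is at least $X^*$.

*Step 1.* Begin the ellipsoid method for the current $\lambda$, and process each center $(x,C)$ by Steps 2 to 4. If the permitted number of cuts is exceeded, stop and return the last recorded policy and its value of $\lambda$.

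*Step 2.* If $C\ge0$ or $\sum_iC_i\le2\lambda$ is violated, cut with the violated inequality.

*Step 3.* Otherwise form the rate table of Section IV and sample its prices. If $Q>A\lambda$, cut with

$$\sum_{e=(w,i):\ r_e>0}r_eq_e\big(x_i(w,p_e)-2\delta\big)\le\delta A\lambda. \tag{12}$$

*Step 4.* Otherwise construct the rules of Section IV, and compute numbers $\hat U_i\ge0$ with $U_i-\lambda/N\le\hat U_i\le U_i$. If $\hat U_i>2C_i$ for some $i$, cut with

$$C_i\ge\hat U_i\Big(1-\sum_{j\in J_i}x_i(2v_j,p_j)\Big). \tag{13}$$

If there is no such $i$, record the policy formed by these rules, halve $\lambda$, and return to Step 1.

**Theorem 1.** Let Assumptions 1–3 hold, let $X^*>0$, and let $\epsilon>0$. In time polynomial in the input size and $\log(1/\epsilon)$, and with probability at least $1-\epsilon$, the algorithm returns a number $\lambda$ and a policy $\pi$ made up of periodic control limit rules such that

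$$\lambda/2<X^*\le X_\pi\le2000A\lambda .$$

In particular,

$$X_\pi\le O(\kappa\log^22\kappa)\,X^*,\qquad \kappa=\min\{k,\ d,\ 16+\lceil\log N\rceil\}.$$

**Proof.** Suppose that all the sampled prices satisfy (2).

Every cut is violated by the current center. For (12) this follows from (7) and $Q>A\lambda$. For (13), Lemma 5 and (9) show that the sum is at most $3\delta\kappa=\frac12$, while $\hat U_i>2C_i\ge0$.

If $\lambda\ge X^*$, every cut retains the target. This follows from (1) for Step 2 and from Lemma 2 for (12). For (13), Lemma 4 and $C_i^*\ge0$ show that it holds at $(x^*,C^*)$, and it remains true when coordinates are increased. Hence a policy is recorded whenever $\lambda\ge X^*$, and the algorithm stops only at a trial value less than $X^*$.

When a policy is recorded, $Q\le A\lambda$ and $\sum_iU_i\le2\sum_iC_i+\lambda\le5\lambda$. By Lemma 3 its average cost is at most $1872A\lambda+95\lambda\le2000A\lambda$. This proves the inequalities.

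It also shows that no policy is recorded once $\lambda<X^*/2000A$, so there are only polynomially many trial values. Each involves polynomially many variables, cuts and prices. We impose these limits on the run, and take enough samples that all the prices satisfy (2) with probability at least $1-\epsilon$. Q.E.D.

**Comments.** Theorem 1 has a structural meaning apart from the algorithm. A controller who sees the whole system can improve on independent, calendar-based control limits by at most the stated factor. Furthermore, Lemma 1(a) holds for every set $S$. Once the prices are known, each component may therefore solve its own replacement problem against them without harming the bound. The constants have not been optimized, and we make no claim about performance in practice.

The theorem also applies, with one more logarithm, to a routing cost which is not submodular. Let the components and a depot lie in a metric space, and let $f(S)$ be the length of a shortest tour from the depot through $S$, plus a charge for each member. Tours are assumed to take no time.

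Fakcharoenphol, Rao and Talwar [6] construct in polynomial time a random tree metric which dominates a given metric on $N+1$ points and stretches each distance by $O(\log 2N)$ in expectation. Tour costs in a tree have the form of Example 1. They dominate $f$, and by Markov's inequality they raise the cost of an optimal policy by a factor $O(\log 2N)$ with probability at least $\frac12$. We apply Theorem 1 to several sampled trees and keep the policy with the least returned $\lambda$. With high probability this gives a factor $O(\kappa\log^22\kappa\,\log2N)$, where now $\kappa=\min(k,\log 2N)$.

## VI. A Model with Shared Setups

For Example 1, Theorem 1 estimates $X^*$ within a factor $O(D\log^2 2D)$. We now show that the factor $D$ is necessary. The reason is that a component can be intercepted at any of several stages of deterioration, and each stage makes a different setup the expensive one. The choice among the stages is a covering problem.

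We use the following theorem of Guruswami, Sachdeva and Saket [10]. For fixed $D\ge5$, it is NP-hard to estimate within a factor $D/2-1$ the size of a least vertex cover of a $D$-uniform, $D$-partite hypergraph whose partition is given. Vertex weights, if present, are removed by duplicating vertices.

**Theorem 2.** For each fixed $D\ge63$ it is NP-hard to estimate $X^*$ within a factor $(D-2)/60$, even when Assumptions 1–3 hold, $f$ is given explicitly as in Example 1, and every component requires $D$ setups. Hence, unless P = NP, no polynomial time algorithm estimates $X^*$ within a constant factor under Assumptions 1–3.

**Proof.** Let the hypergraph have parts $V_1,\dots,V_D$, a total of $n$ vertices, and least cover of size $\tau\ge1$. We may assume that $n$ is large. Put

$$w_j=n^{2(D-j)},\qquad m_D=1,\qquad m_j=n^{6D^2}\prod_{l>j}m_l\quad(j<D).$$

For each $v\in V_j$ there are $m_j$ setups $(v,a)$, each costing $w_j/m_j$. For each edge $e=(e_1,\dots,e_D)$ and each choice of $1\le a_j\le m_j$ there is a component $(e,a_1,\dots,a_D)$. It requires the $D$ setups $(e_j,a_j)$.

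All components follow the same chain. Its states are the pairs $(j,s)$ with $1\le j\le D$ and $0\le s\le w_j$, in lexicographic order, and we call $j$ the stage. From $(j,s)$ with $s<w_j$ the chain moves to $(j,s+1)$. From $(j,w_j)$ with $j<D$ it moves to $(j+1,0)$ with probability $n/m_j$, and otherwise it stays. The last state is absorbing and has operating cost $n$. All other operating costs are zero.

Assumption 1 holds because the chain always moves up by zero or one states. For fixed $D$ the construction has polynomial size. It is enough to prove that

$$\tau/10\le X^*\le3\tau . \tag{14}$$

*The upper bound.* Take a least cover, and for each edge $e$ choose $j(e)$ with $e_{j(e)}$ in the cover. Replace a component of $e$ which is in stage $j<j(e)$ at multiples of $nw_j$. Replace one which is in stage $j(e)$ at multiples of $w_{j(e)}$. No component then operates in state $(j(e),w_{j(e)})$ or beyond, so there is no operating cost.

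Consider the setups belonging to $V_l$, and classify their uses by the stage $j$ in which the replacement is made.

If $j<l$, or if $j=l<j(e)$, the use occurs at a multiple of $nw_l$. Such uses cost at most $1/n$ per vertex per period, and so at most $1$ in all.

If $j=l=j(e)$, the use occurs at a multiple of $w_l$ and the vertex is in the cover. Such uses cost at most $\tau$ per period in all.

If $j>l$, we charge the use to the preceding entry of the component into stage $l+1$. A component enters stage $2$ at rate at most $n/m_1$, and each visit to a later stage $j$ lasts at most $nw_j$ periods. It therefore enters stage $l+1$ at rate at most $\prod_{j\le l}(n^2w_j/m_j)$. There are at most $n^D\prod_jm_j$ components, so these uses cost at most

$$n^{D}\,n^{2D^2}\,\frac{w_l}{m_l}\prod_{j>l}m_j\le n^{3D-4D^2}\le\frac1D$$

per period for each $l$. Altogether $X^*\le\tau+2\le3\tau$.

*The lower bound.* In the optimal process take consecutive intervals $I_1,\dots,I_D$, where $I_j$ has $w_j+1$ periods. Call a vertex $v\in V_j$ *active* if at least half of its setups are performed during $I_j$. An active vertex accounts for a cost of at least $w_j/2$ in $I_j$. By stationarity the expected number of active vertices is at most $4X^*$. They therefore form a cover with probability at most $4X^*/\tau$. Also, the probability that some component operates in the last state at the end of $I_D$ is at most $X^*/n\le X^*/\tau$.

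Fix an edge $e$. Call $(a_{j+1},\dots,a_D)$ *$j$-rich* if, at the end of $I_j$, at least $m_j/2$ components of $e$ with these final indices are in state $(j,w_j)$ or beyond. If $e_1$ is inactive, every such list is $1$-rich, since a component is not replaced while one of its setups goes unperformed.

Suppose that every list $(a_j,\dots,a_D)$ is $(j-1)$-rich, and consider one of them. In the first period of $I_j$, some component with these indices is observed in stage $j$ or beyond, except with conditional probability at most

$$(1-n/m_{j-1})^{m_{j-1}/2}\le\exp(-n/2).$$

If this happens for all the lists and $e_j$ is inactive, then every list $(a_{j+1},\dots,a_D)$ is $j$-rich. The reason is that more than half of the setups $(e_j,a_j)$ go unperformed in $I_j$, and each of them leaves a component which reaches $(j,w_j)$ or beyond.

Over all edges, stages and lists, the exceptional events have probability at most $DN\exp(-n/2)\le\frac12$. Outside them, an edge with no active vertex has a component operating in the last state at the end of $I_D$. Thus with probability at least $\frac12$, either the active vertices form a cover or some component operates in the last state. Hence $5X^*/\tau\ge\frac12$, which completes the proof of (14). Q.E.D.

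The best factor obtainable in polynomial time is thus determined, up to $\log^2D$, as a function of $D$. As a function of $N$ alone it is unbounded (unless NP has randomized polynomial time algorithms) and at most $O(\log N\,(\log\log N)^2)$. We have not determined its exact order.
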